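\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\dg}{\dagger}
\newcommand{\UN}{\mathcal{U}(N)}
\newcommand{\SUN}{\mathcal{SU}(N)}
\newcommand{\ON}{\mathcal{O}(N)}
\newcommand{\SON}{\mathcal{SO}(N)}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\I}{\mathbb{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\title{Sums of squares and the trace fidelity on $\SUN$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the degree that a sum of squares must have in order to certify the global maximum of the trace fidelity $\re\tr(A^{\dg}S)$ on $\SUN$, $N\geq2$, a certificate being an identity between functions on the group. For every complex target matrix $A$ and every $d\geq1$, squares of polynomials of degree at most $d$ give only the maximum over $\UN$ if $4d<N$, and they give the exact maximum over $\SUN$ if $4d\geq N$. The first exact level is therefore $\lceil N/4\rceil$ whenever $\det A\notin[0,\infty)$. We prove the same threshold for real targets on $\SON$, and the threshold $\lceil \ell N/4\rceil$ on the group of unitary matrices with $(\det U)^\ell=1$.
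\end{abstract}

\section{Introduction}

It was observed in \cite{FS} that the trace fidelity, which has no traps on the unitary group $\UN$, can acquire traps when the gates are restricted to $\SUN$. This restriction occurs whenever the Hamiltonians of a quantum control system are traceless. Birtea, Ca\c su and Com\u anescu \cite{BCC} treated $\det S=1$ as a constraint inside $\UN$ and classified the critical points of the {\bf trace fidelity}
$$G_A(S)=\re\tr(A^{\dg}S)$$
for a target $A\in\SUN$. The local maxima are the matrices $\zeta A$ with $\zeta^N=1$ and $\re\zeta>0$. They lie at $\lceil N/4\rceil$ different heights, so there are traps exactly when $N\geq5$.

In the presence of traps, the gradient and the Hessian cannot establish that a gate is globally optimal. The usual substitute is to write the difference between the claimed maximum and the cost function as a sum of squares, see \cite{Las}, \cite{Par}. On $\UN$, squares of affine functions always suffice. We ask what the single constraint $\det S=1$ costs: \emph{can the maximum of the trace fidelity on $\SUN$ be certified by a sum of squares for every target, and in what degree?}

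Throughout, $N\geq2$ and $d\geq1$. The target is an arbitrary matrix $A\in\mathcal{M}_N(\C)$, which covers weighted fidelities and unitary gates with an unreachable global phase. A \emph{polynomial} is a real polynomial in the real and imaginary parts of the matrix entries. For a compact set $\K\subset\UN$, let $\Sigma_d(\K)$ be the cone of functions on $\K$ that are sums of squares of polynomials of degree at most $d$. We compare the maximum with the {\bf bound of level $d$},
$$M^{\K}(A)=\max_{\K}G_A,\qquad B_d^{\K}(A)=\inf\{b\in\R\,|\,b-G_A\in\Sigma_d(\K)\}.$$
The second number is the value of a semidefinite program, and $B_d^{\K}(A)\geq M^{\K}(A)$. The level $d$ is {\bf exact} for $A$ if equality holds. All polynomial identities valid on $\K$ may be used, as in the hierarchy of theta bodies of \cite{GPT}. We omit the superscript when $\K=\SUN$.

The closest earlier results concern finite sets. The first level that is exact for all linear functions is $\lceil N/4\rceil$ for the sign vectors with $x_1\cdots x_N=1$, see \cite{GLPT}, and also for the vertices of the regular $N$-gon, see \cite{FSP1}. These sets are the diagonal subgroup of $\SON$ and the center of $\SUN$. They provide lower bounds for the two groups, but no certificates on them. For $\SON$, an exact semidefinite description of the convex hull is given in \cite{SPW}. It is built from spinor coordinates, which are functions on the double cover. To our knowledge, the first exact level has not been determined for either group.
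\medskip

In this paper we prove that, for every $A\in\mathcal{M}_N(\C)$,
\begin{equation}\label{main}
B_d(A)=\begin{cases}\displaystyle\max_{\UN}G_A&\text{if }4d<N,\\[2mm]
\displaystyle\max_{\SUN}G_A&\text{if }4d\geq N.\end{cases}
\end{equation}
Thus the hierarchy ignores the constraint below the level $\lceil N/4\rceil$ and then becomes exact in one step. At that level the sums of squares have degree about $N/2$, half the degree of the determinant. We also prove the analogous statements for the proper closed subgroups of $\UN$ that contain $\SUN$, and for $\SON$ with real targets. The first case in \eqref{main} is elementary, and the main contribution is the construction of the certificates.

\section{Sums of squares on the special unitary group $\SUN$}

We first describe the low levels. We then give a way to produce sums of squares on $\SUN$ from Hermitian forms in only $N$ variables, which will be applied to the trace fidelity in the next section.

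\subsection{The levels that do not detect the constraint}

Let $A=HV$ be a polar decomposition, with $H$ positive semidefinite and $V\in\UN$. The number $\|A\|_*=\tr H$ is the sum of the singular values of $A$. Expanding the Frobenius norm gives
\begin{equation}\label{polar}
\|A\|_*-G_A(U)=\tfrac12\|H^{1/2}(U-V)\|_F^2,\qquad U\in\UN.
\end{equation}
Hence $\max_{\UN}G_A=\|A\|_*$, and $B_d(A)\leq\|A\|_*$ for all $d$. If $A$ is invertible, then $V$ is the only maximum point on $\UN$ and $\det V=\det A/|\det A|$. If $A$ is singular, then $V$ can be chosen in $\SUN$. Consequently,
\begin{equation}\label{easy}
M(A)=\|A\|_*\iff\det A\in[0,\infty).
\end{equation}

Suppose now that $4d<N$ and that $b-G_A=\sum_i g_i^2$ on $\SUN$, with $\deg g_i\leq d$. Put $F=b-G_A-\sum_i g_i^2$ and fix $U\in\UN$. The function $t\mapsto F(e^{\imath t}U)$ is a trigonometric polynomial of degree at most $2d$. It vanishes at the $N>4d$ points $t\in[0,2\pi)$ where $\det(e^{\imath t}U)=1$, so it vanishes identically. Thus $F=0$ on $\UN$, which forces $b\geq\|A\|_*$. We have proved the following result.

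\begin{prop}\label{blind}
If $4d<N$, then $B_d(A)=\|A\|_*$ for every $A\in\mathcal{M}_N(\C)$.
\end{prop}

\subsection{From Hermitian forms to sums of squares}

We denote by $U_{I,J}$ the submatrix of $U$ with rows in $I$ and columns in $J$, and we write $U_J=U_{J,J}$. The empty determinant is $1$.

On a finite abelian group, certificates of low degree are obtained in \cite{FSP2} by splitting a sparse Hermitian form into pieces and multiplying the variables of each piece by a suitable character. We follow this plan, but $\SUN$ has no nontrivial one-dimensional characters. The next lemma takes the place of the multiplication step.

\begin{lem}\label{arc}
Let $J=\{j_1<\dots<j_m\}\subset\{1,\dots,N\}$, $m\geq1$. Let $\nu_k\in\R$ and $b_k,c\in\C$ be such that the form
$$p(x_0,\dots,x_m)=\sum_{k=0}^m\nu_k|x_k|^2-\re\sum_{k=1}^m b_k\bar x_{k-1}x_k-\re(c\,\bar x_0x_m)$$
is nonnegative on $\C^{m+1}$. Then the function
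$$P(U)=\sum_{k=0}^m\nu_k-\re\sum_{k=1}^m b_kU_{j_kj_k}-\re(c\det U_J)$$
belongs to $\Sigma_{\lceil m/2\rceil}(\UN)$.
\end{lem}

\begin{proof}
After conjugation by a permutation matrix, we may assume that $J=\{1,\dots,m\}$. Put $r=\lfloor m/2\rfloor$ and $E_k=\Lambda^{|k-r|}\C^N$ for $0\leq k\leq m$. Each $E_k$ has the standard orthonormal basis $(e_I)$.\footnote{Inner products are conjugate linear in the first argument, and $\langle \xi_1\wedge\dots\wedge\xi_s,\eta_1\wedge\dots\wedge\eta_s\rangle=\det(\langle\xi_i,\eta_j\rangle)$.} From the columns $u_1,\dots,u_N$ of $U\in\UN$ we form the unit vectors
$$w_k=\begin{cases}\bar u_{k+1}\wedge\dots\wedge\bar u_r,&k<r,\\ 1,&k=r,\\ u_{r+1}\wedge\dots\wedge u_k,&k>r.\end{cases}$$
The coordinates of $w_k\in E_k$ are minors of $U$ or of $\bar U$, of order at most $\lceil m/2\rceil$.
\medskip

{\bf I.} We express $P$ as a Hermitian form in $w_0,\dots,w_m$. For $k>r$, define $T_k:E_{k-1}\to E_k$ by $T_k\xi=\xi\wedge e_k$. For $1\leq k\leq r$, let $T_k:E_{k-1}\to E_k$ be the adjoint of $\eta\mapsto e_k\wedge\eta$. Since the columns of $U$ are orthonormal,
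\begin{align*}
\langle T_kw_{k-1},w_k\rangle&=\langle w_{k-1}\wedge e_k,w_{k-1}\wedge u_k\rangle=\langle e_k,u_k\rangle=U_{kk},&&k>r,\\
\langle T_kw_{k-1},w_k\rangle&=\langle\bar u_k\wedge w_k,e_k\wedge w_k\rangle=\langle\bar u_k,e_k\rangle=U_{kk},&&1\leq k\leq r.
\end{align*}
For $I\subset J$, define the sign $\varepsilon_I$ by $e_I\wedge e_{J\setminus I}=\varepsilon_Ie_J$. Let $T_0:E_0\to E_m$ send $e_I$ to $\varepsilon_Ie_{J\setminus I}$ if $I\subset J$, and to $0$ otherwise. The Laplace expansion along the first $r$ columns gives
$$\langle T_0w_0,w_m\rangle=\sum_{I\subset J,\,|I|=r}\varepsilon_I\det U_{I,\{1,\dots,r\}}\det U_{J\setminus I,\{r+1,\dots,m\}}=\det U_J.$$
Therefore $P(U)=\mathcal{P}(w_0,\dots,w_m)$, where
$$\mathcal{P}(\xi_0,\dots,\xi_m)=\sum_{k=0}^m\nu_k\|\xi_k\|^2-\re\sum_{k=1}^m b_k\langle T_k\xi_{k-1},\xi_k\rangle-\re\big(c\langle T_0\xi_0,\xi_m\rangle\big)$$
is a Hermitian form on $E_0\oplus\dots\oplus E_m$ that does not depend on $U$.
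\medskip

{\bf II.} We show that $\mathcal{P}\geq0$. Let $Z$ be the cycle with vertices $0,\dots,m$, having an edge of type $k$ between $k-1$ and $k$ for $1\leq k\leq m$, and an edge of type $0$ between $0$ and $m$.\footnote{For $m=1$ these are two parallel edges.} Let $\Gamma$ be the graph whose vertices above $k$ are the basis vectors of $E_k$, with an edge of type $k$ between $e$ and $e'$ whenever $T_ke=\pm e'$. The matrix of each $T_k$ has entries $0,\pm1$, with at most one nonzero entry in every row and column. Hence a vertex of $\Gamma$ lies on at most one edge of each type. The form $\mathcal{P}$ is the direct sum of its restrictions to the connected components of $\Gamma$.

Let $f_k$ be the basis vector $w_k$ obtained for $U=\I_N$. We have $T_kf_{k-1}=f_k$ for $k\geq1$, and $T_0f_0=f_m$. Thus $f_0,\dots,f_m$ form a component, on which $\mathcal{P}$ equals $p$.

Since $\dim E_r=1$, every other component lies above the path obtained from $Z$ by deleting the vertex $r$. A walk in $\Gamma$ without backtracking projects to a walk without backtracking, and in a path such a walk never revisits a vertex. The component therefore projects isomorphically onto a subpath. On a path, the signs of the edges can be removed by changing the signs of some coordinates. After this change, the restriction of $\mathcal{P}$ is the form $p$ with the variables outside the subpath set to zero, and so it is nonnegative.

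It follows that $\mathcal{P}=\sum_i|L_i|^2$ for some complex linear forms $L_i$. The real and imaginary parts of $L_i(w_0,\dots,w_m)$ are polynomials of degree at most $\lceil m/2\rceil$, and their squares add up to $P$.
\end{proof}

We now bring in the determinant. Let $\lambda\in\R^N$ and $a\in\C^N$, and suppose that the form
\begin{equation}\label{q}
q(x)=\sum_{j=1}^N\Big(\lambda_j|x_j|^2-\re(\bar a_j\bar x_{j-1}x_j)\Big),\qquad x_0=x_N,
\end{equation}
is nonnegative on $\C^N$. We cut it into two halves by a Schur complement, as in the theory of sparse positive semidefinite matrices \cite{AHMR}. Put $m=\lceil N/2\rceil$. Let $q'(x_0,\dots,x_m)$ be the sum of the terms with $j\leq m$, and let $q''(x_m,\dots,x_N)$ be the sum of the others. The quantity
$$\kappa(x_0,x_m)=\inf_{x_1,\dots,x_{m-1}}q'(x_0,\dots,x_m)$$
is finite, because $q'\geq-q''(x_m,0,\dots,0,x_0)$. A finite partial infimum of a Hermitian form is again a Hermitian form, so
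$$\kappa(s,t)=\kappa_0|s|^2+\kappa_1|t|^2+\re(c\,\bar st),\qquad\kappa_0,\kappa_1\in\R,\ c\in\C.$$
The form $p'=q'-\kappa(x_0,x_m)$ is nonnegative by construction. The form $p''=q''+\kappa(x_N,x_m)$ is nonnegative because it is a partial infimum of $q$. Both have the shape required in Lemma \ref{arc}, with last coefficients $c$ and $-\bar c$, respectively.

Apply the lemma to $p'$ with $J=\{1,\dots,m\}$, and to $p''$ with the complement $J^c$. Since $\lceil m/2\rceil=\lceil N/4\rceil$, we obtain $P',P''\in\Sigma_{\lceil N/4\rceil}(\UN)$ with
$$P'+P''=\sum_{j=1}^N\lambda_j-\re\sum_{j=1}^N\bar a_jU_{jj}-\re\Big(c\big(\det U_J-\overline{\det U_{J^c}}\big)\Big).$$
By Jacobi's formula for complementary minors,
$$\det U_J=\det U\,\det(U^{-1})_{J^c}=\det U\;\overline{\det U_{J^c}}.$$
These computations give the following identity, in which one minor serves as a Lagrange multiplier for the constraint.

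\begin{thm}\label{lift}
Suppose that the form \eqref{q} is nonnegative, and let $A=\diag(a_1,\dots,a_N)$. Then there exist $P\in\Sigma_{\lceil N/4\rceil}(\UN)$ and $c\in\C$ such that, for all $U\in\UN$,
$$\sum_{j=1}^N\lambda_j-G_A(U)=P(U)+\re\Big(c\;\overline{\det U_{J^c}}\,(\det U-1)\Big),$$
where $J^c=\{\lceil N/2\rceil+1,\dots,N\}$. In particular, $\sum_j\lambda_j-G_A\in\Sigma_{\lceil N/4\rceil}(\SUN)$.
\end{thm}

\section{The exact level for the trace fidelity}

\subsection{The problem on diagonal gates}

For $a\in\C^N$, let
$$h(a)=\max\Big\{\re\sum_{j=1}^N\bar a_jz_j\ \Big|\ |z_1|=\dots=|z_N|=1,\ z_1\cdots z_N=1\Big\}.$$
In order to use Theorem \ref{lift}, we need a nonnegative form \eqref{q} with $\sum_j\lambda_j=h(a)$. Its existence amounts to the tightness of the semidefinite relaxation of phase synchronization on a weighted cycle; for equal weights see \cite[Appendix A]{Bou}. We give a direct proof. It rests on a discrete Wirtinger inequality, of a type studied in \cite{Izm}. The equations \eqref{angles} for the optimal angles are familiar from the chiral Lagrangian, see \cite{Wit}.

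\begin{prop}\label{torus}
For every $a\in\C^N$ there exists $\lambda\in\R^N$ such that $\sum_j\lambda_j=h(a)$ and the form \eqref{q} is nonnegative. If $a_1\cdots a_N\notin\R$, then the maximum $h(a)$ is attained at a unique point $z$.
\end{prop}

\begin{proof}
Evaluating $q$ on the coordinate vectors shows that any such $\lambda$ lies in $[0,h(a)]^N$. As $h$ is continuous, the set of those $a$ for which $\lambda$ exists is closed. The statement is also invariant under complex conjugation. We may therefore assume that
$$a_j=\sigma_j\omega_j,\qquad\sigma_j>0,\qquad|\omega_j|=1,\qquad\omega_1\cdots\omega_N=e^{-\imath\vartheta},\qquad0<\vartheta<\pi.$$

Write a maximum point as $z_j=\omega_je^{\imath\theta_j}$, with $|\theta_j|\leq\pi$. The angles maximize $\sum_j\sigma_j\cos\theta_j$ subject to $\sum_j\theta_j\equiv\vartheta\pmod{2\pi}$. This constraint implies $\sum_j|\theta_j|\geq\vartheta$. If the inequality were strict, the admissible angles $\vartheta|\theta_j|/\sum_k|\theta_k|$ would give a larger value. Hence all $\theta_j\geq0$ and their sum is $\vartheta$. Together with the Lagrange condition, this gives
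\begin{equation}\label{angles}
\sigma_1\sin\theta_1=\dots=\sigma_N\sin\theta_N=\mu,\qquad\theta_1+\dots+\theta_N=\vartheta.
\end{equation}
At least one angle lies in $(0,\pi)$, so $\mu>0$, and then all of them do. With indices taken modulo $N$, define
\begin{equation}\label{lambda}
\lambda_j=\tfrac12(\sigma_j\cos\theta_j+\sigma_{j+1}\cos\theta_{j+1}).
\end{equation}
The sum of these numbers is $h(a)$.

Given $x\in\C^N$, put $y_0=x_N$ and $y_j=\overline{\omega_1\cdots\omega_j}\,x_j$ for $1\leq j\leq N$. Then $y_N=e^{\imath\vartheta}y_0$ and
\begin{equation}\label{qy}
q(x)=\frac{\mu}{2}\sum_{j=1}^N\frac{(|y_{j-1}|^2+|y_j|^2)\cos\theta_j-2\re(\bar y_{j-1}y_j)}{\sin\theta_j}.
\end{equation}
Let $t_0=0$ and $t_j=\theta_1+\dots+\theta_j$, and define a continuous function on $[0,\vartheta]$ by
$$y(t)=\frac{y_{j-1}\sin(t_j-t)+y_j\sin(t-t_{j-1})}{\sin\theta_j},\qquad t\in[t_{j-1},t_j].$$
On each interval $y''=-y$, so the integral of $|y'|^2-|y|^2$ over it equals $[\bar yy']_{t_{j-1}}^{t_j}$. This is the $j$-th fraction in \eqref{qy}. The function $e^{-\imath t}y(t)$ is piecewise smooth and takes equal values at $0$ and $\vartheta$. Expanding it as $\sum_{k\in\mathbb{Z}}\gamma_ke^{2\pi\imath kt/\vartheta}$ and using Parseval's identity, we find
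$$q(x)=\frac{\mu}{2}\int_0^{\vartheta}\big(|y'|^2-|y|^2\big)\,dt=\frac{\mu\vartheta}{2}\sum_{k\in\mathbb{Z}}\Big(\big(1+\tfrac{2\pi k}{\vartheta}\big)^2-1\Big)|\gamma_k|^2.$$
Since $2\pi/\vartheta>2$, all the coefficients with $k\neq0$ are positive. Thus $q\geq0$, and $q(x)=0$ only if $y_j=y_0e^{\imath t_j}$ for all $j$.

Finally, any maximum point $z'$ gives a zero of $q$, namely $x_j=z'_1\cdots z'_j$. Hence $z'_j=\omega_jy_j/y_{j-1}=\omega_je^{\imath\theta_j}$.
\end{proof}

\subsection{Certificates when the target matrix $A$ is arbitrary}

\begin{thm}\label{su}
Let $N\geq2$, $d\geq1$ and $A\in\mathcal{M}_N(\C)$.
\begin{enumerate}[(i)]
\item If $4d<N$, then $B_d(A)=\|A\|_*$.
\item If $4d\geq N$, then $M(A)-G_A\in\Sigma_d(\SUN)$, and so $B_d(A)=M(A)$.
\item The first level that is exact for $A$ is $1$ if $\det A\in[0,\infty)$, and $\lceil N/4\rceil$ otherwise.
\end{enumerate}
\end{thm}

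\begin{proof}
$(i)$ This is Proposition \ref{blind}.

$(ii)$ Moving two scalar phases into the middle factor of a singular value decomposition, we write $A=V_1DV_2$, with $V_1,V_2\in\SUN$ and $D=\diag(a)$, $a\in\C^N$. The linear substitution $S\mapsto V_1SV_2$ preserves $\SUN$ and the degrees, and $G_A(V_1SV_2)=G_D(S)$. We may therefore assume that $A=D$. By Proposition \ref{torus} and Theorem \ref{lift},
$$h(a)-G_A\in\Sigma_{\lceil N/4\rceil}(\SUN).$$
In particular $M(A)\leq h(a)$. The value $h(a)$ is attained at a diagonal gate, so $M(A)=h(a)$.

$(iii)$ This follows from $(i)$, $(ii)$ and \eqref{easy}.
\end{proof}

For $\det A\notin\R$, the proof gives the following procedure for constructing a certificate. Replacing $A$ by $\bar A$ if necessary, we assume that $\det A$ has negative imaginary part.
\begin{enumerate}[(1)]
\item Bring $A$ to diagonal form by two matrices from $\SUN$.
\item Solve \eqref{angles} in positive angles, where the $\sigma_j$ are the singular values of $A$ and $\vartheta=-\arg\det A$.
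\item Form $q$ with the coefficients \eqref{lambda} and split it into $p'$ and $p''$.
\item Write $p'$ and $p''$ as sums of squared moduli of linear forms. For each component of the corresponding graph $\Gamma$, substitute the signed minors from Lemma \ref{arc}, and add the results.
\end{enumerate}

Consider, for example, a unitary target with $\det A=e^{\imath\phi}$, $0<|\phi|\leq\pi$. For $|\phi|<\pi$, the angles in \eqref{angles} have equal sines and their sum is less than $\pi$, so they are equal. Hence $M(A)=N\cos(\phi/N)$, and this extends to $|\phi|=\pi$ by continuity. However small $\phi$ is, the bound remains equal to $N$ at all levels below $\lceil N/4\rceil$.
\medskip

The proper closed subgroups of $\UN$ that contain $\SUN$ are the groups
$$\mathcal{U}_\ell(N)=\{U\in\UN\,|\,(\det U)^\ell=1\},\qquad\ell\geq1.$$

\begin{thm}\label{ell}
Let $\K=\mathcal{U}_\ell(N)$ and $A\in\mathcal{M}_N(\C)$. If $4d<\ell N$, then $B^{\K}_d(A)=\|A\|_*$. If $4d\geq\ell N$, then $M^{\K}(A)-G_A\in\Sigma_d(\K)$.
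\end{thm}

\begin{proof}
Every circle $\{e^{\imath t}U\}$ in $\UN$ meets $\K$ in $\ell N$ points, so the first statement is proved as Proposition \ref{blind}.

For the second, assume again that $A=\diag(a)$, and let $\tilde a=(a,\dots,a)\in\C^{\ell N}$. The linear map $U\mapsto U\oplus\dots\oplus U$ sends $\K$ into $\mathcal{SU}(\ell N)$. Composing it with the certificate for the target $\diag(\tilde a)$ gives $h(\tilde a)-\ell G_A\in\Sigma_d(\K)$. It remains to check that $h(\tilde a)\leq\ell M^{\K}(A)$, and by continuity we may assume that $(a_1\cdots a_N)^\ell\notin\R$. The maximum point for $\tilde a$ is then unique, so it is invariant under permutations of the $\ell$ blocks. It has the form $(z,\dots,z)$ with $\diag(z)\in\K$, and $h(\tilde a)=\ell G_A(\diag(z))$.
\end{proof}

\subsection{Certificates when the gates are from $\SON$}

For a real target, the maximum on $\SON$ can be smaller than the maximum on $\SUN$, so it is not enough to restrict the certificates of Theorem \ref{su}. We show instead that every sum of squares on the cube $\{-1,1\}^N$ extends to $\ON$ without increase of degree. As in \cite{SPW}, the tool is the Clifford algebra, but here it is used through operators that are linear in the matrix entries.

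A real function on the cube has a unique expansion $f=\sum_If_I\prod_{j\in I}x_j$, and its degree is the largest $|I|$ with $f_I\neq0$. We define
$$\widehat f(X)=\sum_If_I\det X_I,\qquad X\in\ON.$$

\begin{lem}\label{cube}
\begin{enumerate}[(i)]
\item If $g$ has degree at most $d$, then $\widehat{g^2}\in\Sigma_d(\ON)$.
\item If $f$ vanishes wherever $x_1\cdots x_N=-1$, then $\widehat f$ vanishes wherever $\det X=-1$.
\end{enumerate}
\end{lem}

\begin{proof}
Consider the real Clifford algebra of $\R^N$, in which $vv'+v'v=2\langle v,v'\rangle$ for vectors $v,v'$. Declare the ordered products $e_I$ to be orthonormal. Left and right multiplication by $e_j$ are orthogonal involutions, hence self-adjoint. By linearity, left and right multiplication by any vector are self-adjoint.

Let $u_1,\dots,u_N$ be the columns of $X\in\ON$, and put $R_j\psi=u_j\psi e_j$. The operators $R_j$ are self-adjoint involutions. They commute, because interchanging two of them produces one sign on each side of $\psi$. Thus $f\mapsto f(R)=f(R_1,\dots,R_N)$ is an algebra homomorphism with self-adjoint values.

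Let $I=\{i_1<\dots<i_k\}$. The vectors $u_j$ anticommute, so their product equals its antisymmetrization, that is,
$$u_{i_1}\cdots u_{i_k}=\sum_{|K|=k}\det X_{K,I}\;e_K.$$
Consequently,
$$\langle1,R_{i_1}\cdots R_{i_k}1\rangle=\langle1,u_{i_1}\cdots u_{i_k}e_{i_k}\cdots e_{i_1}\rangle=\langle e_I,u_{i_1}\cdots u_{i_k}\rangle=\det X_I,$$
and $\widehat f(X)=\langle1,f(R)1\rangle$ for every $f$.

$(i)$ We have $\widehat{g^2}(X)=\|g(R)1\|^2$, and the coordinates of $g(R)1$ are polynomials of degree at most $d$ in the entries of $X$.

$(ii)$ The expansion above, with $k=N$, gives $R_1\cdots R_N1=(\det X)1$. The hypothesis says that $f=f\cdot x_1\cdots x_N$. Hence $f(R)1=(\det X)f(R)1$, and this vector is zero when $\det X=-1$.
\end{proof}

\begin{thm}\label{so}
Let $\K=\SON$, $N\geq2$, and let $A$ be a real $N\times N$ matrix. If $4d<N$, then $B^{\K}_d(A)=\|A\|_*$. If $4d\geq N$, then $M^{\K}(A)-G_A\in\Sigma_d(\K)$. The first level that is exact for $A$ is $1$ if $\det A\geq0$, and $\lceil N/4\rceil$ if $\det A<0$.
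\end{thm}

\begin{proof}
Take a real polar decomposition $A=HV$. If $\det A\geq0$, we can choose $V\in\SON$, and all the statements follow from \eqref{polar}. Assume that $\det A<0$, so that $\det V=-1$.
\medskip

{\bf I.} Let $4d<N$, and let $F$ be a polynomial of degree at most $2d$ that vanishes on $\SON$. For $S\in\SON$, the function $f(x)=F(S\diag(x))$ on the cube satisfies $f=-f\cdot x_1\cdots x_N$. The monomials on the left have degree less than $N/2$, and those on the right have degree greater than $N/2$. Hence $f=0$, and $F$ vanishes on $\ON$. Every certificate of level $d$ is therefore valid at $V$, which together with \eqref{polar} gives $B^{\K}_d(A)=\|A\|_*$.
\medskip

{\bf II.} Let $4d\geq N$. At the points of the cube where $x_1\cdots x_N=-1$, the function $\tau(x)=\frac14(N-2-\sum_jx_j)$ takes values in $\{0,1,\dots,2d-1\}$. By the Appendix, at these points $\tau=\varphi_1(\tau)^2+\varphi_2(\tau)^2$, where $\varphi_1,\varphi_2$ have degree at most $d$. Lemma \ref{cube} shows that $4\widehat\tau(X)=N-2-\tr X$ belongs to $\Sigma_d(\ON\setminus\SON)$.

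Let $s>0$ be the smallest eigenvalue of $H$, with unit eigenvector $v$. For $S\in\SON$ we have
$$\|A\|_*-2s-G_A(S)=\tfrac12\|(H-s\I_N)^{1/2}(S-V)\|_F^2+s\big(N-2-\tr(V^TS)\big).$$
The right-hand side belongs to $\Sigma_d(\SON)$, because $\det(V^TS)=-1$. It vanishes at $S=(\I_N-2vv^T)V$. Hence the certified value $\|A\|_*-2s$ is the maximum, and it is smaller than the bound found in {\bf I}.
\end{proof}

The results can be collected in geometric form. The {\bf theta body} of level $d$ of $\K$, see \cite{GPT}, is the set of matrices $X$ such that $\re\tr(A^{\dg}X)\leq B^{\K}_d(A)$ for all $A$. For $\SON$, both $A$ and $X$ are taken to be real. Since $\|\cdot\|_*$ is the support function of the unit ball of the operator norm, and $M^{\K}$ is that of the convex hull of $\K$, Theorems \ref{su} and \ref{so} give the following statement.

\begin{thm}
Let $N\geq2$, and let $\K$ be $\SUN$ or $\SON$. Then:
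\begin{enumerate}[(i)]
\item for $1\leq d<N/4$, the theta body of level $d$ is the unit ball of the operator norm, which is strictly larger than the convex hull of $\K$;
\item for $d\geq N/4$, the theta body of level $d$ is the convex hull of $\K$.
\end{enumerate}
In particular, the first level is exact for all targets if and only if $N\leq4$.
\end{thm}

On $\SUN$, the level needed for all targets thus equals the number of heights of the local maxima found in \cite{BCC} for special unitary targets. Both numbers can be read from the $N$ roots of unity that form the center. Traps are not necessary for a high level, however. The critical points of the trace on $\SON$ are symmetric matrices, and at each of them other than $\I_N$ a rotation in the eigenspace of $-1$ increases the trace. This landscape has no traps, yet the threshold on $\SON$ is the same.

\appendix
\section{Appendix}

The following interpolation recovers the upper bound of \cite{GLPT} on the cube. The use of nonnegative interpolating polynomials for such bounds comes from \cite{FSP1}.

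\begin{lem}
For every $d\geq1$ there exist $\varphi_1,\varphi_2\in\R[t]$ of degree at most $d$ such that $\varphi_1(t)^2+\varphi_2(t)^2=t$ for $t=0,1,\dots,2d-1$.
\end{lem}

\begin{proof}
Put $n=2d-1$, $\rho(t)=\prod_{k=1}^n(1-t/k)$ and $\varphi(t)=t(1-\rho(t))$. Then $\varphi$ has degree $2d$ and $\varphi(t)=t$ for $t=0,\dots,n$. For $t\leq0$ we have $\rho(t)\geq1$. For $t\geq n$ we have $\rho(t)\leq0$, since $n$ is odd. For $t\in[l,l+1]$, where $l\in\{0,\dots,n-1\}$, we have $|\rho(t)|\leq l!\,(n-l)!/n!\leq1$. Thus $\varphi\geq0$ on $\R$. A nonnegative polynomial of degree $2d$ in one variable is a sum of two squares of polynomials of degree at most $d$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AHMR} J. Agler, J. W. Helton, S. McCullough, L. Rodman, Positive semidefinite matrices with a given sparsity pattern, Linear Algebra Appl. 107 (1988).
\bibitem{BCC} P. Birtea, I. Ca\c su, D. Com\u anescu, Constraint optimization and $\SUN$ quantum control landscapes, arXiv:2103.11132.
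\bibitem{Bou} N. Boumal, A Riemannian low-rank method for optimization over semidefinite matrices with block-diagonal constraints, arXiv:1506.00575.
\bibitem{FSP1} H. Fawzi, J. Saunderson, P. A. Parrilo, Equivariant semidefinite lifts of regular polygons, Math. Oper. Res. 42 (2017).
\bibitem{FSP2} H. Fawzi, J. Saunderson, P. A. Parrilo, Sparse sums of squares on finite abelian groups and improved semidefinite lifts, Math. Program. 160 (2016).
\bibitem{FS} P. de Fouquieres, S. G. Schirmer, A closer look at quantum control landscapes and their implication for control optimization, arXiv:1004.3492.
\bibitem{GLPT} J. Gouveia, M. Laurent, P. A. Parrilo, R. R. Thomas, A new semidefinite programming hierarchy for cycles in binary matroids and cuts in graphs, Math. Program. 133 (2012).
\bibitem{GPT} J. Gouveia, P. A. Parrilo, R. R. Thomas, Theta bodies for polynomial ideals, SIAM J. Optim. 20 (2010).
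\bibitem{Izm} I. Izmestiev, A general discrete Wirtinger inequality and spectra of discrete Laplacians, preprint (2015).
\bibitem{Las} J. B. Lasserre, Global optimization with polynomials and the problem of moments, SIAM J. Optim. 11 (2001).
\bibitem{Par} P. A. Parrilo, Semidefinite programming relaxations for semialgebraic problems, Math. Program. 96 (2003).
\bibitem{SPW} J. Saunderson, P. A. Parrilo, A. S. Willsky, Semidefinite descriptions of the convex hull of rotation matrices, SIAM J. Optim. 25 (2015), arXiv:1403.4914.
\bibitem{Wit} E. Witten, Large $N$ chiral dynamics, Ann. Physics 128 (1980).
\end{thebibliography}

\end{document}
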